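# Streaming Kernel Ridge Regression: Nearly Tight Space Bounds for the Gaussian Kernel in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) is a basic tool for nonlinear prediction, and its exact solution requires storing all the data. One-pass algorithms instead keep a sample of the points, or sketch the covariance matrix of random features. We ask how much space is necessary.

Let the points lie in $\mathbb R^d$, and let $s$ be a known bound on the effective dimension. We require the squared distance to the exact fitted values to be at most $\varepsilon$ times the optimal cost. For shift-invariant kernels whose frequencies can be sampled efficiently, we give a randomized one-pass algorithm that uses
$$\tilde O\Big(d+\min\Big\{\frac{sd}{\varepsilon},\ s^{3/2}\sqrt{\frac d\varepsilon},\ \frac{s^2}{\varepsilon}\Big\}\Big)$$
bits, in any arrival order. Its running time is polynomial but not optimized. The second and third terms improve on both existing approaches. For the Gaussian kernel, with $d\ge\varepsilon^{-\gamma}$ for a fixed $\gamma>0$ and $\varepsilon$ small enough, we prove that every one-pass algorithm needs a constant fraction of this minimum.

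The algorithm decodes small random feature sketches almost without bias. It then combines them with a sample so that the two errors multiply.

## 1 Introduction

Kernel methods turn nonlinear problems into linear ones, at the price of an $n\times n$ gram matrix. There are two standard ways to avoid that price in a stream. Nyström methods [22] keep a sample of the points, paying $d$ numbers for each. Random feature methods [19] map the points to a moderate dimension and keep a covariance matrix there.

Ghashami, Perry and Phillips [13] compared the two for streaming kernel PCA. They reduced the space of the second by compressing the covariance matrix with Frequent Directions (FD). Their aim was a small summary that serves downstream learning and can be applied to test points. This leaves a basic question. For a learning task, which kind of summary is the right one, and how small can it be?

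We answer it for kernel ridge regression, which also gives the posterior mean of a Gaussian process. For the Gaussian kernel in high dimension there are three regimes, up to logarithmic factors and the space to hold one point.

- When $d$ is small relative to the effective dimension, a sample is optimal.
- When $d$ is large, random features are optimal. It suffices to keep the *diagonal blocks* of their covariance matrix, which take less space than an FD sketch.
- In between, a combination of the two is optimal, and it beats each of these bounds polynomially.

**Background and Notation.** The stream consists of pairs $(a_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$, in an arbitrary order that does not depend on the algorithm's coins. The kernel $K$ is positive definite and shift-invariant, with $K(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H$. We write $A$ for the list of points, $G$ for their gram matrix, and $f(X)$ for the vector of values of $f$ on a list $X$. Unmarked matrix norms are spectral, and $\|v\|_H^2=v^THv$.

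Given $\lambda>0$, KRR minimizes $\|f(A)-y\|^2+\lambda\|f\|_{\mathcal H}^2$. The minimizer and the minimum are
$$f^*=\sum_i\alpha^*_iK(a_i,\cdot),\qquad \alpha^*=(G+\lambda I)^{-1}y,\qquad \mathrm{OPT}=\lambda\,y^T(G+\lambda I)^{-1}y .$$
The algorithm is given $n$, $\lambda$, $\varepsilon\in(0,1)$, and a bound $s\ge1$ on the *effective dimension* $\operatorname{tr}G(G+\lambda I)^{-1}$. The effective dimension never exceeds $n/\lambda$. The final memory state must define a function $\hat f$ such that, with probability at least $9/10$,
$$\|\hat f(A)-f^*(A)\|^2\le\varepsilon\,\mathrm{OPT}.\tag{1}$$
Every $\hat f\in\mathcal H$ of cost at most $(1+\varepsilon)\mathrm{OPT}$ satisfies (1). As with other random feature methods, our $\hat f$ need not lie in $\mathcal H$.

For a nonempty list $X$ of test points, define
$$\Lambda_X=\lambda^{-1}\big(K_{XX}-K_{XA}(G+\lambda I)^{-1}K_{AX}\big),\qquad \chi(X)=\|\Lambda_X\|+\operatorname{tr}(\Lambda_X)/s .$$
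Here $\lambda\Lambda_X$ is the posterior covariance of the Gaussian process on $X$. Since $\Lambda_A=G(G+\lambda I)^{-1}$, we have $\chi(A)\le2$.

Put $U=2nds(\lambda+1/\lambda)/\varepsilon$. Inputs are fixed-point numbers with $O(\log U)$ bits, and $\tilde O$ hides powers of $\log U$. We call $K$ *samplable* if, for every constant $c$, one can draw $\omega$ with
$$|\mathbb E\cos\langle\omega,x-x'\rangle-K(x,x')|\le U^{-c}\quad\text{for all inputs }x,x',$$
using polynomial time and $\tilde O(d)$ random bits and space. The Gaussian kernel $\exp(-\|x-x'\|^2/2)$ is samplable, by rounding a Gaussian vector.

### 1.1 Related Work

**Matrix Sketching.** Clarkson and Woodruff [8] proved nearly tight space bounds for linear regression under entrywise updates. Avron, Clarkson and Woodruff [4] showed that sketches for ridge regression can scale with the effective dimension. Shi and Phillips [20] applied FD [16] to streaming ridge regression. Kacham and Woodruff [15] proved lower bounds on the dimension of oblivious sketches for ridge regression. Our lower bound counts bits and applies to arbitrary algorithms.

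**Nyström-Based Methods.** Sampling by ridge leverage scores [3] adapts to the effective dimension and can be done in one pass [9, 6]. It gives the first term of our bound, which we do not claim as new.

**Random Fourier Features.** Lopez-Paz et al. [17] keep the full covariance matrix of the features, and [13] sketches it. Avron et al. [5] give spectral guarantees for KRR with Fourier features. Ahle et al. [2] give fast oblivious sketches for polynomial kernels and for the Gaussian kernel on bounded data.

**Bias Reduction.** Random feature regression is biased [14], so averaging small models does not converge to KRR. Debiasing and then averaging is a known strategy in distributed least squares [11, 12]. Randomized truncation has been used to debias Gaussian process computations [18]. Our decoder is a preconditioned Neumann series with independent factors, an idea used in stochastic Newton methods [1].

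Our use of the sample is a mixed difference, as in multi-index Monte Carlo [23]. Chen et al. [7] combine a linear sketch with a coreset for streaming attention, a problem that involves no matrix inverse.

### 1.2 Our Result vs. Previous Streaming

Define
$$\mathcal S(s,d,\varepsilon)=\min\Big\{\frac{sd}{\varepsilon},\ s^{3/2}\sqrt{\frac d\varepsilon},\ \frac{s^2}{\varepsilon}\Big\}.$$
The three terms attain the minimum for $d\le\varepsilon s$, for $\varepsilon s\le d\le s/\varepsilon$, and for $d\ge s/\varepsilon$, respectively.

| Method | Space for guarantee (1) |
|---|---|
| Ridge leverage sampling [4, 6] | $\tilde O(sd/\varepsilon)$ |
| Features with full covariance, as in [17] | $\tilde O(d+s^2/\varepsilon^2)$ |
| Features with FD, as in [13, 20] | $\tilde O(d+s^2/\varepsilon^{3/2})$ |
| **Theorem 3.6** (samplable kernels) | $\tilde O(d+\mathcal S(s,d,\varepsilon))$ |
| **Theorem 4.4** (Gaussian, $s\ge2$, $d\ge\varepsilon^{-\gamma}$, small $\varepsilon$) | $\Omega_\gamma(\mathcal S(s,d,\varepsilon))$ |

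*Table 1: One-pass space bounds for KRR.*

The first three rows translate standard analyses to guarantee (1). In the second and third we grant the earlier methods the compressed features of Section 2. They then need $\tilde O(s/\varepsilon)$ features, and FD needs $O(s/\sqrt\varepsilon)$ rows to reach covariance error $\lambda\sqrt\varepsilon$.

At $d=s$, our bound improves the best of these from $s^2/\varepsilon$ to $s^2/\sqrt\varepsilon$. For $d\ge s/\varepsilon$, it improves $s^2/\varepsilon^{3/2}$ to $s^2/\varepsilon$. In that regime the summary is a linear sketch, so it also supports merging and deleting points.

The guarantee extends beyond the training set. On any fixed list $X$ of at most $n$ test points, the squared error is at most $\varepsilon\chi(X)\mathrm{OPT}$ with probability $9/10$. Section 3.4 gives a faster version for $s=n/\lambda$. It also treats regression on kernel principal components under an eigenvalue gap.

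## 2 Algorithm and Analysis

The algorithm keeps $T$ independent *blocks* and one weighted sample. A block is the covariance matrix of $\tilde O(s)$ random features, and by itself it has only constant relative accuracy. We decode it so that its bias is negligible, and averaging the blocks then divides the squared error by $T$.

The sample has $\tilde O(\kappa s)$ points, and by itself it has relative squared error about $1/\kappa$. We use the blocks to estimate only the *difference* between the solution on the stream and the solution on the sample. This gives relative squared error about $1/(\kappa T)$.

**Approximate feature maps.** We first replace $K$ by a finite-dimensional kernel. Draw $N/2=U^{O(1)}$ frequencies from pairwise independent random strings, all generated from one seed of $\tilde O(d)$ bits. Let
$$\phi(x)=\sqrt{2/N}\,\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\le N/2}.$$
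This unit vector is generated one coordinate at a time and never stored.

By Chebyshev's inequality and a union bound, with probability $0.99$ all kernel values on $A\cup X$ change by at most $U^{-c}$. The constant $c$ is as large as we wish. By the resolvent identity, $f^*(X)$ then changes by at most $U^{O(1)-c}\|y\|$, and $\Lambda_X$ and $\Lambda_A$ change by at most $U^{O(1)-c}$. On the other hand,
$$\chi(X)\ge\frac1{n+\lambda},\qquad \mathrm{OPT}\ge\frac{\lambda\|y\|^2}{n+\lambda}.$$
So errors of size $U^{-c}\|y\|$ with large $c$ are harmless, and we call them *negligible*. The quantities $s$, $\chi(X)$ and $\mathrm{OPT}$ need adjusting by at most a factor of 2. From now on we take $K(x,x')=\phi(x)^T\phi(x')$ and $G=\Phi\Phi^T$, where $\Phi$ has rows $\phi(a_i)^T$.

A block uses $J+1$ independent maps $z_t(x)=S_t\phi(x)$ for $t=0,\dots,J$. Each $S_t$ is an $m\times N$ matrix of unbiased signs scaled by $m^{-1/2}$, so $\mathbb E\,z_t(x)^Tz_t(x')=K(x,x')$.

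**Fact 2.1** (Cohen, Nelson and Woodruff [10, Theorem 1]). *Let $m\ge C(s+\log(1/\delta))/\tau^2$ for a suitable constant $C$, and let the signs be $O(\log(s/\delta))$-wise independent. For every fixed $E$ with $N$ columns, with probability at least $1-\delta$,*
$$\|E(S_t^TS_t-I)E^T\|\le\tau\big(\|E\|^2+\|E\|_F^2/s\big).$$

The hypothesis in [10] bounds a $p$-th moment of $\|V^TS_t^TS_tV-I\|$ for $V$ with $2\lceil s\rceil$ orthonormal columns, and independent signs satisfy it. For even $p$, passing to the trace of the $p$-th power costs a factor $2\lceil s\rceil$ and involves only $2p$ signs at a time. Taking $p=O(\log(s/\delta))$ gives the stated independence.

We set $\tau=10^{-3}$. We then take $J=\Theta(\log U)$ large enough, and then $\delta=U^{-\Theta(J)}$ small enough. Thus $m=\tilde O(s)$. Let $Z_t$ have rows $z_t(a_i)^T$, and put $Z=[Z_0,\dots,Z_J]$.

**Sampling.** The ridge leverage score of $a_i$ is $\ell_i=\phi(a_i)^T(\Phi^T\Phi+\lambda I)^{-1}\phi(a_i)$. The online score $\ell_i^{\rm on}\ge\ell_i$ is defined in the same way from the first $i$ points. The matrix determinant lemma gives
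$$\sum_i\ell_i^{\rm on}\le\ln\det(I+G/\lambda)\le s\big(1+\ln(1+n/\lambda)\big).$$

**Fact 2.2** (Cohen, Musco and Pachocki [9]; kernel form in [6]). *There is a one-pass algorithm with the following behavior, with probability $0.99$. When $a_i$ arrives, it reports $\tilde\ell_i$ with $\ell_i^{\rm on}\le\tilde\ell_i\le O(\ell_i^{\rm on})$. It stores $O((1+\sum_i\ell_i^{\rm on})\log U)$ weighted points, and computes each estimate by solving one kernel ridge system on them.*

With separate coins, we keep $(a_i,y_i)$ independently with probability $\pi_i=\min\{1,\kappa\tilde\ell_i\}$. Let $W$ be diagonal, with $W_{ii}=1/\pi_i$ for kept points and $W_{ii}=0$ otherwise. Let $f^W$ minimize $\sum_iW_{ii}(f(a_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$. In particular $f^I=f^*$.

> **Algorithm 1: Streaming KRR**
>
> 1. Draw the feature maps of $T$ independent blocks.
> 2. For each arriving $(a_i,y_i)$, update $Z^TZ$ and $Z^Ty$ in every block. Keep the pair with probability $\pi_i$.
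> 3. For each block $j$, compute $F_j(I)$ and $F_j(W)$ by Algorithm 2. The first uses the stored matrices, and the second uses the sample.
> 4. Return $\hat f=f^W+\frac1T\sum_{j=1}^T\big(F_j(I)-F_j(W)\big)$.

> **Algorithm 2: The decoder $F(W)$**
>
> **Input:** $M_{jt}=Z_j^TWZ_t$ and $b_j=Z_j^TWy$ for $0\le j,t\le J$.
>
> Set $\bar u_0=0$ and $v_1=0$. For $t=1,\dots,J$:
>
> - $u_t=(M_{00}+\lambda I)^{-1}(b_0-M_{0t}v_t-\lambda\bar u_{t-1})$ and $\bar u_t=\bar u_{t-1}+u_t$;
> - $f_t(x)=z_0(x)^Tu_t+z_t(x)^Tv_t$;
> - if $t<J$, then $v_{t+1}=\lambda^{-1}(b_{t+1}-M_{t+1,0}u_t-M_{t+1,t}v_t)$.
>
> **Return** $F(W)=f_J$.

For a large enough $L_0=\Theta(\log^3U)$, we choose the parameters as follows.

| Regime | $\kappa$ | $T$ |
|---|---|---|
| $d\le\varepsilon s$ | $L_0/\varepsilon$ | $0$ |
| $\varepsilon s<d<s/\varepsilon$ | $L_0\sqrt{s/(d\varepsilon)}$ | $\lceil\sqrt{d/(s\varepsilon)}\,\rceil$ |
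| $d\ge s/\varepsilon$ | $0$ | $\lceil L_0/\varepsilon\rceil$ |

When $T=0$ we return $f^W$. When $\kappa=0$ we compute no scores, and $W$, $f^W$ and $F_j(W)$ are zero.

**Space.** The blocks and their seeds take $\tilde O(Ts^2)$ words. The sample has expected size $\tilde O(\kappa s)$. We abort if it exceeds 100 times this bound, or if the score estimator exceeds its own bound. Systems on stored points have condition number $U^{O(1)}$. We solve them by gradient descent, recomputing kernel entries as needed, so their gram matrices are never stored.

The decoder has $J$ steps, and each amplifies errors by at most $U^{O(1)}$. Words of $O(J\log U)$ bits therefore make rounding negligible. In total we use $\tilde O(d+\kappa sd+Ts^2)=\tilde O(d+\mathcal S(s,d,\varepsilon))$ bits.

**Train Time and Test Time.** Both are $U^{O(1)}$. The polynomial is large because $\phi$ is regenerated for every point. Corollary 3.7 avoids this when $s=n/\lambda$.

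## 3 Error Analysis

We first show that the decoder is nearly unbiased. We then bound its variance, without and with the sample. Finally we pass from training points to test points.

Fix a diagonal $W$ with entries in $[0,n+\lambda]$, and write
$$G^W=W^{1/2}GW^{1/2},\qquad G_t=Z_tZ_t^T,\qquad G_t^W=W^{1/2}G_tW^{1/2},\qquad H=G^W+\lambda I .$$
Set $\beta_0=0$ and $\beta_t=W^{1/2}(y-f_t(A))/\lambda$ for $t\ge1$. Let $\alpha_t=W^{1/2}\beta_t$. These vectors appear only in the analysis.

The updates of Algorithm 2 say exactly that $\bar u_t=Z_0^T\alpha_t$ and $v_{t+1}=Z_{t+1}^T\alpha_t$. Hence
$$f_t(x)=z_0(x)^TZ_0^T(\alpha_t-\alpha_{t-1})+z_t(x)^TZ_t^T\alpha_{t-1}.\tag{2}$$
Evaluating (2) on $A$ and multiplying by $W^{1/2}$ gives
$$(G_0^W+\lambda I)\beta_t=W^{1/2}y-(G_t^W-G_0^W)\beta_{t-1}.\tag{3}$$
Since $\|S_t\|^2\le N$, we always have $|F(W)(x)|\le U^{O(J)}\|y\|$. By our choice of $\delta$, events of probability $U^{O(1)}\delta$ contribute negligibly to first and second moments.

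Call $z_t$ *good for $W$* if $\|H^{-1/2}(G_t^W-G^W)H^{-1/2}\|\le1/5$. Applying Fact 2.1 to $E=H^{-1/2}W^{1/2}\Phi$ shows that
$$\operatorname{tr}(G^WH^{-1})\le100s\quad\Longrightarrow\quad\Pr[z_t\text{ is good for }W]\ge1-\delta.\tag{4}$$

### 3.1 Bias Analysis

**Lemma 3.1.** *Let $z_0$ and $z_t$ be good for $W$. Then $\|H^{-1/2}W^{1/2}Z_t\|\le2$. Moreover, if $(G_0^W+\lambda I)\beta=h-(G_t^W-G_0^W)\beta'$, then*
$$\|\beta\|_H\le\tfrac12\|\beta'\|_H+\tfrac54\|h\|_{H^{-1}}.$$
*The last bound also holds with $G^W$ in place of $G_t^W$.*

*Proof.* Goodness gives $G_t^W\preceq\frac65H$, which proves the first claim. It also gives $G_0^W+\lambda I\succeq\frac45H$ and $\|H^{-1/2}(G_t^W-G_0^W)H^{-1/2}\|\le\frac25$. The second claim follows because $\frac54\cdot\frac25=\frac12$. ∎

**Lemma 3.2.** *If $z_0$ is good for $W$ with probability at least $1-\delta$, then $|\mathbb E\,F(W)(x)-f^W(x)|$ is negligible for every $x$.*

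*Proof.* Condition on a good $z_0$, and let $\bar\beta_t$ be the conditional mean of $\beta_t$. The vector $\beta_{t-1}$ depends only on $z_0,\dots,z_{t-1}$, so it is independent of $z_t$. Therefore $\bar\beta_t$ satisfies (3) with $G^W$ in place of $G_t^W$.

That recursion has the fixed point $\beta^*=H^{-1}W^{1/2}y$. Lemma 3.1 gives $\|\bar\beta_t-\beta^*\|_H\le2^{-t}\|\beta^*\|_H$. By (2) and the same independence,
$$\mathbb E[f_J(x)\mid z_0]=z_0(x)^TZ_0^TW^{1/2}(\bar\beta_J-\bar\beta_{J-1})+\phi(x)^T\Phi^TW^{1/2}\bar\beta_{J-1}.$$
This is within $2^{-J}U^{O(1)}\|y\|$ of $\phi(x)^T\Phi^TW^{1/2}\beta^*=f^W(x)$. The exponent of $U$ here does not depend on $J$. A bad $z_0$ contributes at most $\delta U^{O(J)}\|y\|$. ∎

### 3.2 Variance Analysis

The error functions below have the form $g(x)=\phi(x)^Tw+z_0(x)^Tw_0+z_J(x)^Tw_J$. Let $\mathcal N(g)$ be the minimum, over all such representations, of
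$$\|g(A)\|^2+\lambda\big(\|w\|^2+\|w_0\|^2+\|w_J\|^2\big).$$

**Lemma 3.3.** *Let all maps of a block be good for $I$. Then the run with $W=I$ satisfies $\lambda^2\|\alpha_t\|^2=O(\mathrm{OPT})$ for all $t$, and $\mathcal N(F(I)-f^*)=O(\mathrm{OPT})$.*

*Proof.* With $H=G+\lambda I$, we have $\|\alpha^*\|_H^2=\|y\|_{H^{-1}}^2=\mathrm{OPT}/\lambda$. By (3) and Lemma 3.1, $\|\alpha_t\|_H\le\frac52\sqrt{\mathrm{OPT}/\lambda}$. The first claim follows from $H\succeq\lambda I$.

On $A$, the function $F(I)-f^*$ equals $\lambda(\alpha^*-\alpha_J)$, which has squared norm $O(\mathrm{OPT})$. By (2), its coefficients are $-\Phi^T\alpha^*$, $Z_0^T(\alpha_J-\alpha_{J-1})$ and $Z_J^T\alpha_{J-1}$. Each has norm $O(\sqrt{\mathrm{OPT}/\lambda})$, by $G\preceq H$ and Lemma 3.1. ∎

The next lemma is the reason the two errors multiply. The decoder's own error may be large, but it makes nearly the same error on the sample as on the stream.

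**Lemma 3.4.** *Fix a block whose maps are good for $I$, and let $\ell_i^Z=[Z(Z^TZ+\lambda I)^{-1}Z^T]_{ii}$. Suppose $\vartheta\le1$ and $\ell_i^Z\le\vartheta\pi_i$ whenever $\pi_i<1$. Then, with probability at least $1-2ne^{-\Omega(1/\vartheta)}$ over the sample,*
$$Z^TWZ+\lambda I\succeq\tfrac12(Z^TZ+\lambda I).\tag{5}$$
*Let $\mathcal E$ be the event that (5) holds and all maps of the block are good for $W$. Then*
$$\mathbb E_W\big[\mathbf 1_{\mathcal E}\,\mathcal N(F(W)-F(I))\big]=O(\vartheta\,\mathrm{OPT}).$$

*Proof.* Multiply $Z^T(W-I)Z$ on both sides by $(Z^TZ+\lambda I)^{-1/2}$. The result is a sum of independent centered matrices on a space of dimension at most $n$. Each has norm at most $\vartheta$, and the variance parameter is at most $\vartheta$. The matrix Bernstein inequality [21] gives (5).

Now assume $\mathcal E$, and let $H=G^W+\lambda I$. Write $\alpha_t,f_t$ for the run with weights $I$, and $\alpha'_t,f'_t$ for the run with weights $W$. Put
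$$g_t=f'_t-f_t,\qquad \eta_t=\alpha'_t-\alpha_t,\qquad \xi_t=(W-I)\alpha_t .$$
For $t\ge1$, the definitions and (2) give
$$\eta_t=\xi_t-Wg_t(A)/\lambda,\qquad g_t(A)=G_0(\eta_t-\eta_{t-1})+G_t\eta_{t-1}.\tag{6}$$

*Splitting the noise.* The vector $Z^T\xi_t$ can be large, so we first remove the part of $\xi_t$ that the sample can fit. Let
$$c_t=(Z^TWZ+\lambda I)^{-1}Z^T\xi_t,\qquad \xi_t^\circ=\xi_t-WZc_t .$$
Then $Z^T\xi_t^\circ=\lambda c_t$, and so
$$\rho_t^2:=\lambda\|Z^T\xi_t\|^2_{(Z^TWZ+\lambda I)^{-1}}=\lambda\|W^{1/2}Zc_t\|^2+\|Z^T\xi_t^\circ\|^2.\tag{7}$$

*Propagating the noise.* Define $\psi_0=0$ and $\psi_t=W^{1/2}(Zc_t-g_t(A)/\lambda)$ for $t\ge1$. The first identity in (6) becomes $\eta_t=\xi_t^\circ+W^{1/2}\psi_t$. This also holds for $t=0$, where every term is zero. Substituting into the second identity and multiplying by $W^{1/2}$ yields
$$(G_0^W+\lambda I)\psi_t=h_t-(G_t^W-G_0^W)\psi_{t-1},$$
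where
$$h_t=\lambda W^{1/2}Zc_t-W^{1/2}\big(G_0\xi_t^\circ-G_0\xi_{t-1}^\circ+G_t\xi_{t-1}^\circ\big).$$
By (7) and $H\succeq\lambda I$, the first term of $h_t$ has $H^{-1}$-norm at most $\rho_t$. By Lemma 3.1 and (7), for all $j$ and $t$,
$$\|W^{1/2}G_j\xi_t^\circ\|_{H^{-1}}\le2\|Z_j^T\xi_t^\circ\|\le2\rho_t .$$
Thus $\|h_t\|_{H^{-1}}\le3\rho_t+4\rho_{t-1}$. Let $\bar\rho=\sum_{t\le J}2^{t-J}\rho_t$. Iterating Lemma 3.1 shows that $\|\psi_J\|_H$ and $\|\psi_{J-1}\|_H$ are $O(\bar\rho)$.

*Bounding the output.* By (2), the coefficients of $g_J$ are $w_0=Z_0^T(\eta_J-\eta_{J-1})$ and $w_J=Z_J^T\eta_{J-1}$. Since $\|Z_j^T\eta_t\|\le\rho_t+2\|\psi_t\|_H$, both have norm $O(\bar\rho)$. Also,
$$\|W^{1/2}g_J(A)\|=\lambda\|W^{1/2}Zc_J-\psi_J\|=O(\sqrt\lambda\,\bar\rho).$$
Applying (5) to the vector $(w_0,0,\dots,0,w_J)$ gives $\mathcal N(g_J)=O(\lambda\bar\rho^2)$.

*Taking expectations.* By (5), $\rho_t^2\le2\lambda\|Z^T(W-I)\alpha_t\|^2_{(Z^TZ+\lambda I)^{-1}}$. The vector $\alpha_t$ does not depend on the sample. So the right side has expectation
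$$2\lambda\sum_i(1/\pi_i-1)\,\alpha_{t,i}^2\,\ell_i^Z\le2\lambda\vartheta\|\alpha_t\|^2=O(\vartheta\,\mathrm{OPT}/\lambda),$$
by Lemma 3.3. Cauchy–Schwarz gives $\bar\rho^2\le2\sum_t2^{t-J}\rho_t^2$, which completes the proof. ∎

### 3.3 Error Bound for Algorithm 1

**Lemma 3.5.** *Fix $X$. With probability at least $1-(J+1)(n+1)\delta$, a block has both of the following properties.*

1. *$\|g(X)\|^2\le7\chi(X)\mathcal N(g)$ for every $g$ of the form considered in Section 3.2.*
2. *$\ell_i^Z\le5J\ell_i$ for every $i$.*

*Proof.* Let $\Phi_X$ be the feature matrix of $X$, and let $\Sigma=\Phi^T\Phi+\lambda I$. The Woodbury identity gives $\Lambda_X=\Phi_X\Sigma^{-1}\Phi_X^T$. Put $B=\Phi_X\Sigma^{-1}\Phi^T$ and $E=\lambda\Phi_X\Sigma^{-1}$. Then
$$\Phi_X=B\Phi+E,\qquad BB^T\preceq\Lambda_X,\qquad EE^T\preceq\lambda\Lambda_X .$$
By Fact 2.1, $\|ES_t^T\|^2\le2\lambda\chi(X)$ except with probability $\delta$. Property 1 follows by Cauchy–Schwarz from
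$$g(X)=Bg(A)+Ew+ES_0^Tw_0+ES_J^Tw_J .$$

For the single point $a_i$, the same decomposition gives rows $B_i$ and $E_i$. They satisfy $\|B_i\|^2\le\ell_i$ and, except with probability $\delta$, $\|E_iS_t^T\|^2\le2\lambda\ell_i$. For any $w=(w_0,\dots,w_J)$ we have $(Zw)_i=B_iZw+\sum_tE_iS_t^Tw_t$. Hence
$$(Zw)_i^2\le(2J+3)\,\ell_i\,(\|Zw\|^2+\lambda\|w\|^2),$$
which implies property 2. ∎

**Theorem 3.6.** *Let $K$ be a samplable shift-invariant kernel, and let the stream have effective dimension at most $s$. Algorithm 1 makes one pass, runs in time $U^{O(1)}$, and uses $\tilde O(d+\mathcal S(s,d,\varepsilon))$ bits. For every fixed list $X$ of at most $n$ points, with probability at least $9/10$,*
$$\|\hat f(X)-f^*(X)\|^2\le\varepsilon\,\chi(X)\,\mathrm{OPT}.$$
*In particular, running it with $\varepsilon/2$ gives (1).*

*Proof.* Section 2 bounds the time and space. Write $\chi=\chi(X)$. When $\kappa>0$, condition on the success of Fact 2.2 and on its estimates. Then $\pi_i\ge\min\{1,\kappa\ell_i\}$, and the weights are at most $1/\ell_i\le n+\lambda$.

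*Blocks only.* The $F_j(I)$ are independent, and their bias is negligible by Lemma 3.2. By Lemmas 3.3 and 3.5, each has variance $O(\chi\,\mathrm{OPT})$ on $X$. So the mean squared error of their average is $O(\chi\,\mathrm{OPT}/T)$.

*Sample only.* Apply Lemma 3.4 with $J=1$ and $z_0=z_1=\phi$. These maps are good for all weights, and $F(W)=f^W$. The conclusions of Lemma 3.5 hold for them deterministically, with $S_t=I$. Outside an event of probability $\delta$, the mean squared error on $X$ is therefore $O(\chi\,\mathrm{OPT}/\kappa)$.

*Both.* The effective dimension $\operatorname{tr}(G^WH^{-1})$ is a concave function of $\Phi^TW\Phi$, and $\mathbb EW=I$. Its mean is thus at most $s$. So the event $\mathcal B$ that it is at most $100s$ has probability at least $0.99$.

Let $Y_j=(F_j(I)-F_j(W))(X)$. Given $W$, these vectors are independent and identically distributed. On $\mathcal B$, (4) and Lemma 3.2 show that their conditional mean is $f^*(X)-f^W(X)$, up to a negligible error. Therefore, up to a negligible term,
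$$\mathbb E\big[\mathbf 1_{\mathcal B}\|\hat f(X)-f^*(X)\|^2\big]\le\frac1T\,\mathbb E\big[\mathbf 1_{\mathcal B}\|Y_1\|^2\big].$$
Within $\mathcal B$, the following all hold outside an event of probability $U^{O(1)}\delta$:

- every map of the block is good for $I$ and for $W$, by (4);
- the conclusions of Lemma 3.5 hold;
- inequality (5) holds, by Lemma 3.4 with $\vartheta=5J/\kappa$, since $\kappa\ge L_0$.

The exceptional event contributes negligibly. Lemmas 3.4 and 3.5 then bound the right side by $O(J\chi\,\mathrm{OPT}/(\kappa T))$.

In each case our parameters make the bound at most $\varepsilon\chi\,\mathrm{OPT}/100$. Apply Markov's inequality. Then add the failure probabilities of the finite feature map, Fact 2.2, the sample size bound, and $\mathcal B$ or (5). The total is below $1/10$. ∎

### 3.4 Plain Fourier Features and Kernel PCA

For $s=n/\lambda$, ordinary Fourier features and uniform sampling suffice.

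**Corollary 3.7.** *Let $s=n/\lambda\ge1$, and suppose $K$ can be evaluated. In Algorithm 1, set $\tilde\ell_i=1/\lambda$. Let each $z_t$ be the normalized sine and cosine features of $m=\tilde O(s)$ independent frequencies from the spectral measure of $K$. Then (1) holds with probability $9/10$. Not counting the frequencies, the space is $\tilde O(d+\mathcal S(s,d,\varepsilon))$. Each arrival takes time $\tilde O(d+Ts(s+d))$.*

*Proof.* Take $\phi$ to be the exact feature map. The maps $z_t$ are unbiased and have $\|z_t(x)\|=1$, so $\ell_i^Z\le(J+1)/\lambda$.

The matrix $H^{-1/2}G_t^WH^{-1/2}$ is a sum of $m$ independent positive semidefinite matrices, each of trace at most $\operatorname{tr}(W)/(\lambda m)$. Its mean is at most $I$. By matrix Bernstein, $m=O(s\log(n/\delta))$ makes $z_t$ good with probability $1-\delta$ whenever $\operatorname{tr}W\le100n$.

Use this last condition as the event $\mathcal B$. Lemmas 3.1–3.4 need nothing else about the maps. The proof of Theorem 3.6 then applies, with $\|g(A)\|^2\le\mathcal N(g)$ in place of property 1 of Lemma 3.5. ∎

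Nearly unbiased decoders can also be composed. This yields regression on the leading (uncentered) kernel principal components, a downstream use of the kind proposed in [13]. Reducing this projection to ridge regression is an idea of Frostig et al. [24].

**Corollary 3.8.** *Under the assumptions of Theorem 3.6, suppose $G$ has no eigenvalue in $(\lambda/2,2\lambda)$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\lambda$. A linear sketch of $\tilde O(d+s^2/\varepsilon)$ bits yields $\hat f$ with $\|\hat f(A)-\Pi y\|^2\le\varepsilon\|y\|^2$, with probability $9/10$.*

*Proof.* The matrix $R=G(G+\lambda I)^{-1}$ has no eigenvalue in $(1/3,2/3)$. Let $P(x)=\Pr[\mathrm{Bin}(q,x)>q/2]$. Hoeffding's inequality gives $\|P(R)-\Pi\|\le e^{-q/18}$, so we take $q=O(\log(2/\varepsilon))$.

A block defines a linear map $\hat R$ that sends labels to $F(I)(A)$. By Lemma 3.2, $\mathbb E\hat R$ is negligibly far from $R$. From (3),
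$$(G_0+\lambda I)(\alpha_t-\alpha^*)=(G-G_t)\alpha^*-(G_t-G_0)(\alpha_{t-1}-\alpha^*).$$
Take $\tau=1/(1000q)$ and $\delta=U^{-\Theta(qJ)}$. Then Fact 2.1 and Lemma 3.1 give $\|\hat R-R\|\le2^{-J}+5\tau\le1/q$, except with probability $(J+1)\delta$.

For a matrix $R'$, let $\mathcal T(R')$ act on sequences of vectors by $x_i\mapsto(I-R')x_i+R'x_{i-1}$, with $x_{-1}=0$. On each eigenspace of $R$, the operator $\mathcal T(R)$ is a convex combination of the identity and a shift. Hence $\|\mathcal T(R)\|\le1$. Also $\|\mathcal T(R')-\mathcal T(R)\|\le2\|R'-R\|$.

Start from $(y,0,0,\dots)$ and apply $\mathcal T(\hat R_1),\dots,\mathcal T(\hat R_q)$ for $q$ independent blocks. Then sum the entries with $i>q/2$. With $R$ in place of every $\hat R_j$, the result would be $P(R)y$. By independence and telescoping, the mean of the actual result is negligibly far from $P(R)y$. The same telescoping covers the passage to finite features. Outside the exceptional events, the result has norm at most $e^2\sqrt q\,\|y\|$.

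Every vector in this computation is a combination of $y$ and feature columns, and the entries with $i\ge1$ use only feature columns. So the result defines a function of $x$. It is computable from the joint covariance of the $q$ blocks and their inner products with $y$. Averaging $O(q/\varepsilon)$ independent copies proves the claim. ∎

## 4 Space Lower Bound

In this section $K(x,x')=\exp(-\|x-x'\|^2/2)$. The algorithm may have free access to its random bits, so the bound also applies in the setting of Corollary 3.7.

The hard stream has two halves. Alice inserts points whose last coordinates hold random signs. Bob continues from her memory state and chooses labels that select a linear combination of these signs. He reads that combination from small differences between predictions at his own points.

### 4.1 The Hard Instance

Fix an integer $r\ge1$. We write $x\gtrsim x'$ if $x\ge C^{-r}x'$ for an absolute constant $C$. Let $h,k,c\ge2$ be powers of two and let $D$ be a power of four, with
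$$k,c\le h^r,\qquad k\le cD,\qquad 2rh+D+1\le d.\tag{8}$$

Write $k$ as a product of at most $r$ powers of two $h_j\in[2,h]$. Let $P\subset\mathbb R^{rh}$ be the Cartesian product of the standard bases of the spaces $\mathbb R^{h_j}$. Then $|P|=k$, and its gram matrix is $\bigotimes_j\big((1-e^{-1})I+e^{-1}\mathbf 1\mathbf 1^T\big)$. We use two kinds of eigenvectors.

- The all-ones vector has eigenvalue $\nu_P\in[e^{-r}k,k]$.
- Tensor products of nonconstant Hadamard rows form a set $\mathcal U$ of at least $2^{-r}k$ orthogonal sign vectors. They share an eigenvalue $\mu_P\in[2^{-r},1]$.

Define $Q$, $\nu_Q$, $\mathcal V$ and $\mu_Q$ in the same way, with $|Q|=c$.

Alice holds independent uniform vectors $\sigma_{pq}\in\{\pm1\}^D$ for $(p,q)\in P\times Q$. She inserts each point $a_{pq}=(p,q,\sigma_{pq}/\sqrt D)$ exactly $2D$ times, with label 0. Bob picks $u\in\mathcal U$. He inserts every point $(p,q,\pm e_l)$, for $l\le D$, once with label $u(p)$.

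View $\sigma$ as a $k\times cD$ sign matrix. Since $k\le cD$, the standard bound on its norm gives $\mathbb E\|\sigma\|^2\le C_0cD$ for an absolute constant $C_0\ge1$. Set
$$L=10^4C_02^r,\qquad \lambda_0=Lc,\qquad \lambda=2D\lambda_0 .$$
With $b$ ranging over Bob's points, the solution $f$ minimizes
$$\sum_{p,q}f(a_{pq})^2+\frac1{2D}\sum_b(f(b)-y_b)^2+\lambda_0\|f\|_{\mathcal H}^2.\tag{9}$$

We first show that Bob's labels nearly determine the fitted values at Alice's points.

**Lemma 4.1.** *There is a number $\theta\gtrsim1$, independent of $\sigma$, such that $f(a_{pq})=\theta(u(p)+\Delta_{pq})$ with $\mathbb E\sum_{p,q}\Delta_{pq}^2\le k/L$.*

*Proof.* Let $\bar f$ minimize (9) with the first sum replaced by its expectation. Let $\mathcal D_1$ be uniform on $\{\pm D^{-1/2}\}^D$, and let $\mathcal D_2$ be uniform on $\{\pm e_l\}$.

Signed permutations act transitively on both supports. So for $w$ in the support of $\mathcal D_i$, the number $\Gamma_{ij}=\mathbb E_{w'\sim\mathcal D_j}K(w,w')$ does not depend on $w$. The $2\times2$ matrix $\Gamma$ is positive semidefinite, with entries in $[e^{-2},1]$. Define
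$$\varphi_j=\sum_{p,q}u(p)\,\mathbb E_{w'\sim\mathcal D_j}K((p,q,w'),\cdot).$$
The Gaussian kernel factors over coordinates. Hence, for $w$ in the support of $\mathcal D_i$, we have $\varphi_j(p,q,w)=\nu\Gamma_{ij}u(p)$, where $\nu=\mu_P\nu_Q$. Note that $c\ge\nu\gtrsim c$.

The function $x_1\varphi_1+x_2\varphi_2$ satisfies the optimality condition for $\bar f$ when $(\nu\Gamma+\lambda_0I)x=(0,1)^T$. So for every $\sigma$ we have $\bar f(a_{pq})=\theta u(p)$, where
$$\theta=-\lambda_0x_1=\frac{\lambda_0\nu\Gamma_{12}}{\det(\nu\Gamma+\lambda_0I)}\ge\frac{\nu}{4e^2\lambda_0}\gtrsim1 .$$

Let $\Sigma_A$ and $\Sigma_B$ be the covariance operators of the two sums in (9). Subtracting the optimality conditions gives
$$(\Sigma_A+\Sigma_B+\lambda_0I)(f-\bar f)=\xi,\qquad \xi=-(\Sigma_A-\mathbb E\Sigma_A)\bar f .$$
Therefore $\sum_{p,q}(f-\bar f)(a_{pq})^2\le\|\xi\|_{\mathcal H}^2/\lambda_0$. The vector $\xi$ is a sum of $kc$ independent centered terms, each with second moment at most $\theta^2$. So the right side has expectation at most $\theta^2kc/\lambda_0=\theta^2k/L$. ∎

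For $v\in\mathcal V$ and $l\le D$, define a vector $g_{vl}$ indexed by Bob's points. It equals $\pm v(q)$ at $(p,q,\pm e_l)$ and is zero elsewhere. These vectors are orthogonal, and each has squared norm $2kc$. The inner products below are sums over Bob's points.

**Lemma 4.2.** *There is a number $\zeta\gtrsim k/(c\sqrt D)$, independent of $\sigma$, $v$ and $l$, such that*
$$\langle f,g_{vl}\rangle=-\zeta\sum_{p,q}(u(p)+\Delta_{pq})\,v(q)\,\sigma_{pql}.$$

*Proof.* The vector $g_{vl}$ is orthogonal to Bob's labels. It is an eigenvector of the gram matrix of his points, with eigenvalue $\nu'=\nu_P\mu_Q(1-e^{-2})\le k$. Also,
$$\sum_bg_{vl}(b)K(a_{pq},b)=\nu''\,v(q)\,\sigma_{pql},\qquad \nu''=\tfrac2e\,\nu_P\mu_Q\sinh(D^{-1/2})\gtrsim k/\sqrt D .$$
The optimality condition for (9) is
$$\lambda_0f=-\sum_{p,q}f(a_{pq})K(a_{pq},\cdot)+\frac1{2D}\sum_b(y_b-f(b))K(b,\cdot).$$
Taking its inner product with $g_{vl}$ gives the claim with $\zeta=\theta\nu''/(\lambda_0+\nu'/(2D))$. The denominator is at most $2Lc$, because $k\le cD$. ∎

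### 4.2 Counting Memory States

We use $m$ copies of the instance, with independent signs and the same $u$. All of Alice's points come first. The stream has $n=4mkcD$ points, with $\|y\|^2=2mkcD$ and $n/\lambda\le mk$.

The copies are placed along one more coordinate, at an integer spacing $\ell$ with $ne^{-\ell^2/2}\le\sqrt\varepsilon$. The fitted values are $y-\lambda(G+\lambda I)^{-1}y$, and $\lambda\ge1$. So deleting all kernel entries between different copies changes them by at most $\sqrt\varepsilon\|y\|$.

**Lemma 4.3.** *There is an absolute constant $C_1\ge1$ such that the following holds when $\varepsilon\le C_1^{-r}k/(c^2D)$. Suppose an algorithm with $S$ bits of memory achieves $\|\hat f(A)-f^*(A)\|^2\le\varepsilon\|y\|^2$ with probability $9/10$ on each of these streams. Then $S\gtrsim mkcD$.*

*Proof.* Let $M=|\mathcal V|D\ge2^{-r}cD$. For each $u\in\mathcal U$, Bob continues from Alice's memory state and obtains a function $\hat f$. For each copy and each $u$, define $Y,\hat Y\in\mathbb R^M$ by
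$$Y_{vl}=\frac1{\sqrt{kc}}\sum_{p,q}u(p)v(q)\sigma_{pql},\qquad \hat Y_{vl}=-\frac{\langle\hat f,g_{vl}\rangle}{\zeta\sqrt{kc}}.$$
Over all copies and all $u,v,l$, the $Y_{vl}$ are orthonormal linear forms in Alice's signs. Thus $\mathbb E\|Y\|^2=M$ and $\mathbb E\|Y\|^4\le3M^2$. Hölder's inequality gives $\mathbb E\|Y\|\ge\sqrt{M/3}$.

By Lemma 4.2, $\hat Y-Y=R+R'$, where
$$R_{vl}=\frac1{\sqrt{kc}}\sum_qv(q)\sum_p\Delta_{pq}\sigma_{pql},\qquad R'_{vl}=-\frac{\langle\hat f-f,g_{vl}\rangle}{\zeta\sqrt{kc}},$$
and $f$ is the solution for that copy alone.

Bessel's inequality over $v$ gives $\|R\|^2\le\|\sigma\|^2\sum_{p,q}\Delta_{pq}^2/k$. By Cauchy–Schwarz and Lemma 4.1,
$$\mathbb E\|R\|\le\sqrt{C_0cD/L}\le\sqrt M/100 .$$
Bessel's inequality also gives $\|R'\|^2\le2\zeta^{-2}\sum_b(\hat f(b)-f(b))^2$. When the run succeeds, the sums over $b$ total at most $4\varepsilon\|y\|^2$ across the copies. The average of $\|R'\|^2$ over the copies is then at most
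$$\frac{16\,\varepsilon kcD}{\zeta^2}\le C^r\,\varepsilon\,\frac{c^2D}k\,M\le\frac M{10^4},$$
provided $C_1$ is large enough.

Let $\hat e$ be the unit vector in the direction of $\hat Y$, or a fixed unit vector if $\hat Y=0$. Then
$$\langle\hat e,Y\rangle\ge\|Y\|-2\|\hat Y-Y\|\qquad\text{and}\qquad\langle\hat e,Y\rangle\ge-\|Y\|.$$
We use the first bound when the run succeeds and the second when it fails. Success has probability at least $0.9$ for every value of the signs. So for each $u$, the average over copies of $\mathbb E\langle\hat e,Y\rangle$ is at least
$$0.8\sqrt{M/3}-0.04\sqrt M\ge0.4\sqrt M .$$
Summing over all copies and all $u$ gives $\mathbb E\sum\langle\hat e,Y\rangle\ge0.4\,m|\mathcal U|\sqrt M$.

Now fix all coins. The vectors $\hat e$ are then determined by Alice's memory state. So the sum is one of at most $2^S$ fixed linear forms in her signs, each with coefficient norm $\sqrt{m|\mathcal U|}$. The expected maximum of these subgaussian forms is at most $\sqrt{2m|\mathcal U|S\ln2}$. Comparing the two bounds yields $S\ge m|\mathcal U|M/10\gtrsim mkcD$. ∎

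**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $s\ge2$, and let $r\ge1$ be an integer with $(d/(16r))^r\ge d/\varepsilon$ and $\varepsilon\le C^{-r}$. Then there are $n\le sd/\varepsilon$ and $\lambda\ge n/s$ for which every randomized one-pass algorithm achieving (1) for the Gaussian kernel in $\mathbb R^d$ needs at least*
$$C^{-r}\,\mathcal S(s,d,\varepsilon)$$
*bits. This holds with labels in $\{-1,0,1\}$, and even with $\|y\|^2$ in place of $\mathrm{OPT}$ in (1).*

*In particular, for fixed $\gamma>0$, $d\ge\varepsilon^{-\gamma}$ and $\varepsilon\le\varepsilon_0(\gamma)$, the bound is $\Omega_\gamma(\mathcal S(s,d,\varepsilon))$.*

*Proof.* Put $E=C_1^{-r}/\varepsilon$, which is at least 16 when $C$ is large. Choose the following parameters.

- $h$ is the largest power of two at most $d/(8r)$.
- $D$ is the largest power of four at most $\min\{d/2,\,sE/16\}$.
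- $k$ is the largest power of two at most $\min\{s,\,DE/4\}$.
- $c$ is the largest power of two at most $\sqrt{kE/D}$.
- $m=\lfloor s/k\rfloor$.

We have $h,k\ge2$. Since $kE/D\ge8$, also $c\ge2$. Next, $cD\ge\frac12\sqrt{kED}\ge k$. Moreover $c\le E/2$, so $k,c\le d/\varepsilon\le h^r$. Finally $2rh+D+1\le\frac34d+1\le d$. Thus (8) holds.

The inequality $c^2D\le kE$ is the hypothesis of Lemma 4.3. The stream has $n\le sd/\varepsilon$ and $n/\lambda\le s$, and all its coordinates have $O(\log U)$ bits. Since $\mathrm{OPT}\le\|y\|^2$, the lemma gives
$$S\gtrsim s\sqrt{kED}\gtrsim\min\{s^{3/2}\sqrt{DE},\ sDE\}\gtrsim\min\{s^{3/2}\sqrt{dE},\ s^2E,\ sdE\}\gtrsim\mathcal S(s,d,\varepsilon).$$

For the last statement, take $r=\lceil2+2/\gamma\rceil$. For small $\varepsilon$ we have $d\ge(16r)^2$, and then $(d/(16r))^r\ge d^{1+1/\gamma}\ge d/\varepsilon$. ∎

**Summary.** For the Gaussian kernel with $d\ge\varepsilon^{-\gamma}$ and small $\varepsilon$, Theorems 3.6 and 4.4 determine the one-pass space of KRR up to polylogarithmic factors and an additive $\tilde O(d)$. We have not determined the space in fixed dimension, nor optimized the running time when $s\ll n/\lambda$. The results are theoretical, and we report no experiments.
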